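\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\spn}{span}

\title{A Converse Noether Theorem for MDP Homomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every symmetry group of a Markov decision process (MDP) gives an MDP homomorphism, and methods that learn homomorphisms hope to find many others. We determine all homomorphisms of a standard model of continuous control: nonlinear dynamics on $\R^d$ with additive Gaussian noise, where the drift under the reward-maximizing action is an analytic diffeomorphism and the reward has a bounded superlevel set of positive volume. We prove that the state map of every homomorphism, assumed only to be measurable, is equivalent to a polynomial map whose fibers are mutually equidistant submanifolds of concentric spheres. Such partitions are the known geometric generalization of the orbits of a rotation group. Abstractions that remove no dimension come from finite groups, and those that remove one come from circle groups. The generalization cannot be avoided: we give a $16$-dimensional MDP whose minimal image is octonionic and is the quotient by no group of isometries. For continuous models with compact action sets, we deduce that the minimal homomorphic image exists, is semialgebraic, does not depend on the noise level, and is approximately determined by every approximate homomorphism. Finally, we show that the Hessian of the reward at the goal can rule out all dimension reduction, whatever the dynamics.
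\end{abstract}

\section{Introduction}

An MDP homomorphism maps a decision problem onto a smaller one without losing information about rewards or values \citep{rb01}. \citet{pan24} extended homomorphisms to continuous states and actions, derived policy gradient theorems on the abstract MDP, and learned the homomorphism with neural networks. They motivate dimension reduction by Noether's principle that a continuous symmetry removes a degree of freedom. Their experiments ask what the learned abstractions look like and whether the minimal image can be recovered from pixels. The abstractions they display resemble reflections and rotations.

Behind these experiments is a basic question: \emph{which homomorphisms does a continuous control problem have?} The definition allows any measurable encoder and mentions no group. Finite MDPs and deterministic systems have many homomorphisms unrelated to symmetry. One might therefore expect nonlinear stochastic systems to have a rich supply of curved abstractions, which a flexible encoder could find and a search over rotation groups could not.

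We show that Gaussian noise almost entirely excludes this. Consider
\[
 s'=F(s,a)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d),
\]
with a reward such as $-\mathrm{cost}(s)-|a|^2$, where the cost grows at infinity and the unforced drift is an analytic diffeomorphism. Then every exact encoder carries the same information as a finite list of polynomials. The polynomials constant on its fibers form an algebra that contains a squared distance $|s-o|^2$ and is closed under the Laplacian. We call the resulting partition a \emph{Laplacian symmetry}. The orbits of a compact group of rotations and reflections are the main example. Our contributions are the following.
\begin{enumerate}[noitemsep]
\item A rigidity theorem for bisimulations of Markov chains with Gaussian steps. It holds in discrete time, at a single noise level, and assumes no regularity of the relation (Theorem~\ref{thm:rigid}).
\item A converse to Noether's principle: every MDP homomorphism is a quotient by a Laplacian symmetry (Theorem~\ref{thm:noether}).
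\item A necessary and sufficient condition for a symmetry to occur, the existence and form of the minimal image, and its stable recovery from approximate homomorphisms (Theorems~\ref{thm:class} and~\ref{thm:min}).
\item A test at the goal state that excludes dimension reduction globally (Corollary~\ref{cor:hess}), and an MDP showing that groups alone do not suffice for the classification (Proposition~\ref{prop:oct}).
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and background. Section~\ref{sec:rigid} proves the rigidity theorem, Section~\ref{sec:class} applies it to MDPs, and Section~\ref{sec:groups} compares Laplacian symmetries with groups. Appendix~\ref{app:assume} examines the assumptions, and Appendix~\ref{app:tools} lists the standard facts (T1)--(T6) used in the proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Homomorphisms and Symmetries.}
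\citet{rb01} showed that symmetry groups induce homomorphisms and studied minimal images of finite MDPs; \citet{givan03} studied minimization by bisimulation. Continuous homomorphisms are due to \citet{rez22} and \citet{pan24}. Known groups have been built into networks \citep{vdp20}, and their effect on sample complexity has been quantified \citep{mazouz26}. These works use an abstraction that is given or learned. We know of no earlier classification of the abstractions of a nonlinear stochastic control system in discrete time.

\paragraph{Lumpability.}
Functions of a Markov process that are again Markov are a classical subject \citep{rp81}. For finite chains they need not come from a group \citep{dd13}. Linear quotients of linear systems and smooth quotients of vector fields are characterized by \citet{pappas03} and \citet{ha16}. The closest precedent concerns diffusions. A smooth submersion that carries an elliptic diffusion to a diffusion is a Riemannian submersion, as one sees by comparing the principal symbols of the generators \citep{liao89,elw10}. That argument needs a smooth map and arbitrarily short times, and we have neither. Moreover, a single time step merges drift and noise, so it is not evident that either one respects the abstraction separately.

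\paragraph{Equidistant Partitions.}
\citet{lr18} proved that singular Riemannian foliations of spheres with closed leaves are algebraic. \citet{mr20} introduced Laplacian algebras and identified them with partitions of the sphere into equidistant submanifolds; \citet{lmr25} extend this to normal homogeneous spaces. That literature starts from equidistance or from invariance under the Laplacian, both of which we have to derive. Section~\ref{sec:center} adapts familiar properties of such partitions, namely the behavior of normal lines and the existence of a point leaf \citep[see][]{boltner07,mr20}. Support functions of orbits, which we use throughout, appear as invariants in max filtering \citep{cahill22}.

\section{Background}
\label{sec:background}

A function is \emph{invariant} under an equivalence relation if it is constant on classes, and a set is \emph{saturated} if it is a union of classes. ``Analytic'' means real analytic, and ``almost every'' refers to Lebesgue measure. We write
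\[
 K_\sigma\varphi(y)=\Ex\,\varphi(y+\sigma\xi),\qquad K=K_1,\qquad \Gamma(p,q)=\nabla p\cdot\nabla q .
\]

\subsection{MDP Homomorphisms}

Let an MDP have states $\cS$, actions $\cA$, reward $R$ and transition kernels $\tau_a$.

\begin{definition}[MDP Homomorphism]
A \emph{homomorphism} consists of a Borel map $f$ from $\cS$ onto a standard Borel space $\overline\cS$, and measurable maps $g_s$ from $\cA$ onto the set of abstract actions available at $f(s)$, such that
\[
 \overline R(f(s),g_s(a))=R(s,a),\qquad \overline\tau_{g_s(a)}(\cdot\mid f(s))=f_\#\tau_a(\cdot\mid s)\qquad\text{for all }s,a .
\]
\end{definition}

Here $f_\#$ denotes the pushforward. This is the definition of \citet{pan24}, except that the abstract action set may depend on the abstract state, as in \citet{rb01}. We only use the following consequence, with $\varepsilon=0$.

\begin{definition}[Abstraction]
A Borel map $f$ from $\cS$ to a standard Borel space is an \emph{$\varepsilon$-abstraction} if, whenever $f(s)=f(t)$, every action $a$ has a \emph{matching} action $b$, meaning that
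\[
 |R(s,a)-R(t,b)|\le\varepsilon,\qquad \mathrm{TV}\big(f_\#\tau_a(\cdot\mid s),\,f_\#\tau_b(\cdot\mid t)\big)\le\varepsilon .
\]
It is \emph{exact} if $\varepsilon=0$.
\end{definition}

The state map of a homomorphism is an exact abstraction, since any $b$ with $g_t(b)=g_s(a)$ matches $a$.

\subsection{Nonlinear Regulators}

\begin{definition}[Regulator]
A \emph{regulator} is an MDP with $\cS=\R^d$ and $\tau_a(\cdot\mid s)=\mathcal N(F(s,a),\sigma^2I)$, where $\sigma>0$, such that:
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item $R(s,\cdot)$ has a unique maximizer $a_0(s)$ for every $s$;
\item $F_0(s)=F(s,a_0(s))$ is an analytic diffeomorphism of $\R^d$;
\item $r(s)=R(s,a_0(s))$ is Borel, and some set $\{r>\theta\}$ is bounded and has positive volume.
\end{enumerate}
\end{definition}

Nonlinear dynamics with additive Gaussian noise are a standard model in reinforcement learning \citep{kakade20}. Any fixed positive definite covariance reduces to $\sigma^2I$ by a linear change of coordinates. A control penalty gives (A1) with $a_0=0$. The time-$\Delta t$ map of a complete analytic vector field satisfies (A2). Continuous coercive costs and sparse rewards on a goal ball satisfy (A3). No regularity is required of the dynamics under other actions.

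\subsection{Laplacian Symmetries}

\begin{definition}[Laplacian Symmetry]
A \emph{Laplacian algebra} centered at $o\in\R^d$ is a unital algebra $\cP$ of polynomials that contains $|x-o|^2$ and satisfies $\Delta\cP\subseteq\cP$. Its \emph{Laplacian symmetry} is the relation defined by $x\equiv x'$ if $p(x)=p(x')$ for all $p\in\cP$.
\end{definition}

Take $o=0$. Since $2\Gamma(p,q)=\Delta(pq)-p\Delta q-q\Delta p$, the algebra is closed under $\Gamma$. It is then closed under $x\cdot\nabla=\frac12\Gamma(|x|^2,\cdot)$, so it is graded. By Hilbert's basis theorem, finitely many of its elements determine $\equiv$. We collect them, together with $|x|^2$, in a proper polynomial map $\Phi$ whose fibers are the classes. The invariant polynomials of a compact subgroup of $O(d)$ form a Laplacian algebra, and the classes are then the orbits.

\begin{lemma}[Symmetries Commute with Noise]
\label{lem:noise}
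Let $\equiv$ be a Laplacian symmetry and let $\sigma>0$.
\begin{enumerate}[(i),noitemsep]
\item $y\equiv y'$ if and only if $\Phi(y+\sigma\xi)$ and $\Phi(y'+\sigma\xi)$ have the same law. Consequently $K_\sigma$ preserves invariance, and the algebra of all invariant polynomials is Laplacian.
\item A continuous function is invariant if it agrees almost everywhere with an invariant Borel function. In particular, it is invariant if it is constant on the class of almost every point.
\item If $\varphi$ is bounded and Borel and $K\varphi$ is invariant, then $\varphi$ agrees almost everywhere with an invariant Borel function.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $p\in\cP$, $t>0$ and $\kappa=(1+2t\sigma^2)^{-1}$. Completing the square gives
\[
 \Ex\big[p(y+\sigma\xi)e^{-t|y+\sigma\xi|^2}\big]=\kappa^{d/2}e^{-t\kappa|y|^2}\big(e^{\kappa\sigma^2\Delta/2}p\big)(\kappa y).
\]
The right side is invariant because $\cP$ is graded and closed under $\Delta$. By the Stone--Weierstrass theorem, the functions $pe^{-t|x|^2}$ span a dense subspace of $C_0(\Phi(\R^d))$. So $y\equiv y'$ implies that the laws agree. Conversely, if they agree, then $e^{\sigma^2\Delta/2}p$ takes equal values at $y$ and $y'$ for all $p\in\cP$, and $e^{\sigma^2\Delta/2}$ is a bijection of $\cP$.

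Invariant Borel functions are Borel functions of $\Phi$ by (T2), so $K_\sigma$ preserves invariance. For an invariant polynomial $p$, the coefficient of $\sigma^2$ in $K_\sigma p$ is $\Delta p/2$, which is therefore invariant.

(ii) We may assume that the function $w$ is bounded, by composing it with $\arctan$. Then $K_\sigma w$ is invariant by (i) and tends to $w$ pointwise as $\sigma\to0$. For the second statement, the maximum of $w$ over the class of $x$ is an invariant upper semicontinuous function of $x$ that equals $w$ almost everywhere.

(iii) Let $y\equiv y'$. The function $\sigma\mapsto K_\sigma\varphi(y)-K_\sigma\varphi(y')$ is analytic on $(0,\infty)$. It vanishes for $\sigma>1$, since $K_\sigma=K_{\sqrt{\sigma^2-1}}K$. Hence every $K_\sigma\varphi$ is invariant. So is $\limsup_kK_{1/k}\varphi$, which equals $\varphi$ almost everywhere.
\end{proof}

By (i), we may always take $\cP$ to contain all invariant polynomials. The next theorem describes the classes geometrically. It is not needed in Sections~\ref{sec:rigid} and~\ref{sec:class}.

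\begin{theorem}[{\citet[Theorems A and B]{mr20}}]
\label{thm:mr}
Restriction to the unit sphere is a bijection between Laplacian symmetries centered at $0$ and manifold submetries of the sphere, that is, partitions into closed, smooth, mutually equidistant, possibly disconnected submanifolds. The algebra of invariant polynomials has transcendence degree $d$ if and only if it is the invariant algebra of a finite subgroup of $O(d)$.
\end{theorem}

\section{Rigidity of Gaussian Bisimulations}
\label{sec:rigid}

The core of the classification concerns the uncontrolled chain $x\mapsto F(x)+\xi$. The first hypothesis below says that $E$ is a bisimulation of this chain.

\begin{theorem}[Gaussian Rigidity]
\label{thm:rigid}
Let $F$ be an analytic diffeomorphism of $\R^d$ and let $E$ be an equivalence relation on $\R^d$. Suppose that $(K\varphi)\circ F$ is $E$-invariant for every bounded $E$-invariant Borel function $\varphi$, and that some bounded Borel set $B_0$ of positive volume is $E$-saturated. Then there is a Laplacian symmetry $\equiv$ such that:
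\begin{enumerate}[(i),noitemsep]
\item $x\mathrel{E}x'$ implies $x\equiv x'$;
\item every bounded $E$-invariant Borel function agrees almost everywhere with a $\equiv$-invariant Borel function;
\item $x\equiv x'$ if and only if $F(x)\equiv F(x')$.
\end{enumerate}
\end{theorem}

The proof replaces short times by large distances. A Gaussian centered far away in direction $\omega$, conditioned on a compact class, concentrates at the highest point of the class in that direction. A dimension count forces these highest points to fill an open piece of an affine subspace parallel to $\omega$. This makes nearby classes equidistant. A counting argument then extends equidistance to the different components of a class. Along the way we define four partitions $C$, $N$, $D$ and $P$ of $\R^d$, and we finish by showing that they coincide.

\subsection{Analytic Invariants and Tubes}

Let $\cC$ be the algebra of $E$-invariant analytic functions on $\R^d$. Define
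\[
 C(x)=\{x':w(x')=w(x)\text{ for all }w\in\cC\},\qquad N(y)=F\big(C(F^{-1}(y))\big).
\]
Each $C(x)$ is $E$-saturated. For bounded $E$-invariant Borel $\varphi$ we have $(K\varphi)\circ F\in\cC$, and therefore
\begin{equation}
\label{eq:Ninv}
 K\varphi\ \text{ is constant on every }N(y).
\end{equation}

Let $n$ be the largest dimension of $\spn\{\nabla w(x):w\in\cC\}$ over all $x$. The function $u_1=-\log(K1_{B_0})\circ F$ lies in $\cC$ and tends to $+\infty$ at infinity. Its gradient is nonzero on a dense set, so we can choose $u_2,\dots,u_n\in\cC$ such that $u=(u_1,\dots,u_n)$ has rank $n$ somewhere. The map $u$ is proper. We set
\[
 G_{ij}=\Gamma(u_i,u_j),\qquad \Omega=\{\det G>0\},\qquad H_x=\spn_i\nabla u_i(x),\qquad u_\lambda=\sum_i\lambda_iu_i .
\]
The set $\Omega$ is open and has null complement. Let $\cO$ be the algebra of analytic functions $w$ with $dw\wedge du_1\wedge\dots\wedge du_n=0$. These are the analytic functions that are locally functions of $u$ on $\Omega$. By the choice of $n$, we have $\cC\subseteq\cO$.

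Over a small ball $V$ of regular values, $u^{-1}(V)$ is a finite disjoint union of open \emph{sheets}, each a product of $V$ with a closed connected manifold (T3). On a sheet $W$, each $w\in\cO$ equals $w^W\circ u$ for an analytic function $w^W$ on $V$. A \emph{tube} is a union $T$ of sheets over $V$ such that each fiber
\[
 L_c=T\cap u^{-1}(c),\qquad c\in V,
\]
is exactly one $C$-class. Each $L_c$ is a closed manifold of dimension $d-n$, with normal space $H_x$ at $x$.

\begin{lemma}
\label{lem:tube}
Almost every point lies in a tube. For a tube, let $\mu_c$ be the volume measure of $L_c$ divided by $\sqrt{\det G}$, and let
\[
 U_c(y)=\int_{L_c}e^{-|x-y|^2/2}\,d\mu_c(x).
\]
Then $U_c$ is constant on every $N(y)$, and $\spn\{\nabla U_c(y):c\in V\}$ has dimension at most $n$ for every $y$.
\end{lemma}

\begin{proof}
Call sheets $W,W'$ over $V$ twins if $w^W=w^{W'}$ for all $w\in\cC$. For each pair that are not twins, choose $w\in\cC$ with $w^W\ne w^{W'}$, and remove from $V$ the closed null set where these two functions agree. Over any ball in the remaining set, each maximal family of twins is a tube. Critical values form a null set, and $u$ pulls null sets back to null sets because it is a submersion on $\Omega$. This proves the first claim.

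For a ball $V'\subseteq V$, the set $T\cap u^{-1}(V')$ is $E$-saturated. By the coarea formula, $K$ maps its indicator to $(2\pi)^{-d/2}\int_{V'}U_c\,dc$. Apply \eqref{eq:Ninv} and shrink $V'$ to a point, using continuity in $c$. This shows that $U_c$ is constant on every $N(y)$. Thus $U_c\circ F\in\cC$, and the dimension bound follows because $F$ is a diffeomorphism.
\end{proof}

\subsection{The Far-Field Argument}

Fix a tube and let $h_c(\omega)=\max_{x\in L_c}x\cdot\omega$. We call a maximizer $x$ a \emph{top point} of $L_c$ for $\omega$; it satisfies $\omega\in H_x$. We call $\omega\ne0$ \emph{good} for $L_c$ if the top point is unique and is a nondegenerate maximum, and we then denote it by $x_c(\omega)$. By (T4), almost every $\omega$ is good for a given $L_c$, goodness is an open condition on $(c,\omega)$, and $x_c(\omega)$ is smooth in $(c,\omega)$.

The vector $m_c(y)=y+\nabla\log U_c(y)$ is the mean of the probability measure on $L_c$ proportional to $e^{x\cdot y-|x|^2/2}\mu_c$. If $y_k/k\to\omega$, then Laplace's principle (T5) gives
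\begin{equation}
\label{eq:laplace}
 \frac1k\Big(\log U_c(y_k)+\frac{|y_k|^2}2\Big)\to h_c(\omega),\qquad m_c(y_k)\to\text{the top point, if it is unique.}
\end{equation}

\begin{proposition}[Local Equidistance]
\label{prop:gram}
Every $G_{ij}$ lies in $\cO$. Hence $\cO$ is closed under $\Gamma$.
\end{proposition}

\begin{proof}
Choose a product neighborhood $V'\times V''$ of a pair $(c_0,\omega_0)$ on which $\omega$ is good for $L_c$, and fix $\omega\in V''$. The vectors
\[
 \omega-m_{c_0}(k\omega)/k\qquad\text{and}\qquad m_c(k\omega)-m_{c_0}(k\omega),\quad c\in V',
\]
lie in $\spn_c\nabla U_c(k\omega)$, so any $n+1$ of them are linearly dependent. Letting $k\to\infty$ shows that
\[
 \Lambda_\omega=\spn\big(\{\omega\}\cup\{x_c(\omega)-x_{c_0}(\omega):c\in V'\}\big)
\]
has dimension at most $n$. The map $c\mapsto x_c(\omega)$ is an immersion, because $u(x_c(\omega))=c$. Its image is therefore open in the affine space $x_{c_0}(\omega)+\Lambda_\omega$.

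Let $x=x_c(\omega)$. Since $\omega\in\Lambda_\omega$, the point $x+t\omega$ is a top point of its own fiber for small $t$. Thus $\omega=\nabla u_{\lambda(t)}(x+t\omega)$ for a smooth curve $\lambda(t)$. Differentiating at $t=0$, with $\lambda=\lambda(0)$, gives
\begin{equation}
\label{eq:horizontal}
 \tfrac12\nabla(\lambda^\top G\lambda)(x)=\nabla^2u_\lambda(x)\,\omega=-\nabla u_{\lambda'(0)}(x)\in H_x .
\end{equation}

This holds for an open set of pairs $(x,\lambda)\in\R^d\times\R^n$. Indeed, let $(x,\lambda)$ be close to the pair obtained from $(c_0,\omega_0)$, and put $\omega=\nabla u_\lambda(x)$. Then $x$ is a critical point of $z\mapsto z\cdot\omega$ on $L_{u(x)}$, and it is close to $x_{c_0}(\omega_0)$. By uniqueness in the implicit function theorem, $x=x_{u(x)}(\omega)$.

Comparing coefficients of $\lambda$ in \eqref{eq:horizontal} shows that $dG_{ij}\wedge du_1\wedge\dots\wedge du_n$ vanishes on an open set, and hence everywhere. Finally, if $w=\bar w\circ u$ and $p=\bar p\circ u$ locally, then
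\begin{equation}
\label{eq:chain}
 \Gamma(w,p)=\sum_{i,j}(\partial_i\bar w\circ u)(\partial_j\bar p\circ u)\,G_{ij},
\end{equation}
which is again locally a function of $u$.
\end{proof}

\subsection{The Center and the Normal Isometries}
\label{sec:center}

Let $\cD$ be the smallest algebra that contains $\cC$ and is closed under $\Gamma$. Let $D(x)\subseteq C(x)$ be the set of points that $\cD$ does not distinguish from $x$. Since $G_{ij}\in\cD$, the set $\Omega$ is $D$-saturated. For $x\in\Omega$, the class $D(x)$ is compact, and it is open in its fiber of $u$ because $\cD\subseteq\cO$. It is therefore a closed manifold of dimension $d-n$, with normal spaces $H_{x'}$. We call these the \emph{regular classes}.

\begin{lemma}[Normal Lines]
\label{lem:lines}
(i) If $x'\in D(x)$ and $p\in\cD$, then $x'+\nabla p(x')\in D(x+\nabla p(x))$.
(ii) If $x,z\in\Omega$ and $z-x\in H_x$, then $z-x\in H_z$.
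\end{lemma}

\begin{proof}
(i) We claim that $\nabla^kw(\nabla p_1,\dots,\nabla p_k)\in\cD$ for all $w,p_1,\dots,p_k\in\cD$. For $k=1$ this is closure under $\Gamma$. The induction step follows by polarization from
\[
 \nabla^{k+1}w(\nabla p,\dots,\nabla p)=\Gamma\big(p,\nabla^kw(\nabla p,\dots,\nabla p)\big)-\tfrac k2\,\nabla^kw\big(\nabla\Gamma(p,p),\nabla p,\dots,\nabla p\big).
\]
So the analytic functions $t\mapsto w(x+t\nabla p(x))$ and $t\mapsto w(x'+t\nabla p(x'))$ have the same derivatives at $0$. They therefore agree at $t=1$.

(ii) Write $v=z-x=\nabla u_\lambda(x)$. By (i), the map $x'\mapsto x'+t\nabla u_\lambda(x')$ sends $D(x)$ into $D(x+tv)$. For small $t$ its differential at $x$ is injective. The tangent space of $D(x+tv)$ at $x+tv$ thus consists of the vectors $e+t\nabla^2u_\lambda(x)e$ with $e\perp H_x$. The inner product of such a vector with $v$ is $\frac t2\,e\cdot\nabla\Gamma(u_\lambda,u_\lambda)(x)=0$. Hence $v\wedge\nabla u_1\wedge\dots\wedge\nabla u_n$ vanishes at $x+tv$ for small $t$, and by analyticity for all $t$. Take $t=1$.
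\end{proof}

For $x\in\Omega$ and $x'\in D(x)$, let $J_{x,x'}:H_x\to H_{x'}$ be the linear map that sends $\nabla u_i(x)$ to $\nabla u_i(x')$. It is an isometry because $G(x)=G(x')$.

\begin{proposition}
\label{prop:center}
After a translation of coordinates, the following hold.
\begin{enumerate}[(i),noitemsep]
\item For $x\in\Omega$ and $x'\in D(x)$, we have $x\in H_x$, $J_{x,x'}x=x'$, and $J_{x,x'}z\in D(z)$ for all $z\in H_x$. In particular, $|x'|=|x|$ and $tx'\in D(tx)$ for all $t\in\R$.
\item For $x,z\in\Omega$, we have $z\in H_x$ if and only if $x\in H_z$.
\item Every regular class admits a continuous injection into every other one, and every such injection is onto.
\end{enumerate}
\end{proposition}

\begin{proof}
For a regular class $L$, let $\rho_L(x)=\max_{z\in L}|x-z|$. Let $x\in\Omega$ and let $z$ attain the maximum. Then $x-z\in H_z$, so Lemma~\ref{lem:lines}(ii) gives $z=x+\nabla u_\lambda(x)$ for some $\lambda$. For $x'\in D(x)$, the point $x'+\nabla u_\lambda(x')$ lies in $L$ and has distance $|z-x|$ from $x'$. Thus $\rho_L(x')\ge\rho_L(x)$, and by symmetry $\rho_L$ is constant on regular classes.

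The function $\rho_L^2(x)-|x|^2$ is convex. So $\rho_L$ has a unique minimizer $o$, and $\rho_L^2(x)\ge\rho_L^2(o)+|x-o|^2$. If $x_j\in\Omega$ tends to $o$, this inequality shows that the classes $D(x_j)$ shrink to $o$. Hence $|x-o|=\lim_j\rho_{D(x_j)}(x)$ is constant on regular classes. We move $o$ to the origin and conjugate $F$ accordingly.

(i) Since $|x|^2$ is constant on $D(x)$, we have $x=\nabla u_\lambda(x)$ for some $\lambda$. By Lemma~\ref{lem:lines}(i), $x'+t\nabla u_\lambda(x')$ lies in $D((1+t)x)$, which is regular for small $t$. The polynomial identity $|x'+t\nabla u_\lambda(x')|^2=(1+t)^2|x|^2$ follows. At $t=-1$ it gives $J_{x,x'}x=x'$. For $z\in H_x$, Lemma~\ref{lem:lines}(i) now gives $J_{x,x'}z=x'+J_{x,x'}(z-x)\in D(z)$.

(ii) This follows from $x\in H_x$, $z\in H_z$ and Lemma~\ref{lem:lines}(ii).

(iii) Let $D(x)$ and $L$ be regular classes, and let $z$ maximize $z\cdot x$ on $L$. Then $x\in H_z$, so $z\in H_x$. The map $x'\mapsto z'=J_{x,x'}z$ is continuous from $D(x)$ to $L$. By (i), $z'+tx'\in D(z+tx)$ for all $t$, so $du_{z'}(x')=du_z(x)$. By (ii), $x'$ lies in $H_{z'}$, on which $du_{z'}$ is injective. Thus $z'$ determines $x'$.

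Finally, compose any continuous injection between two regular classes with one in the opposite direction. The composite is onto by (T6). Since the second map is injective, the first is onto.
\end{proof}

\subsection{Matching the Components of a Class}

We now show that $C$ and $D$ agree on an open set. Call a tube \emph{fine} if, for any two of its sheets, $G^W$ and $G^{W'}$ are either identical on $V$ or different at every point of $V$. Removing zero sets as in Lemma~\ref{lem:tube} shows that almost every point lies in a fine tube.

Suppose that two sheets of a tube have $G^W=G^{W'}$. By \eqref{eq:chain}, the algebra $\{w\in\cO:w^W=w^{W'}\}$ is closed under $\Gamma$. It contains $\cC$, and so it contains $\cD$. In a fine tube, therefore,
\begin{equation}
\label{eq:fine}
 \text{for }x,x'\in L_c:\qquad x'\in D(x)\iff G(x')=G(x).
\end{equation}

\begin{lemma}[Support Functions Determine the Class]
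\label{lem:support}
Fix a fine tube and $c_0\in V$. Almost every $\omega$ lies in $\Omega$, is good for $L_{c_0}$, and has the following property: if $|\omega'|=|\omega|$ and $h_c(\omega')-h_c(\omega)$ does not depend on $c\in V$, then $\omega'\in D(\omega)$.
\end{lemma}

\begin{proof}
The matrix $G$ takes finitely many values on $L_{c_0}$. The vectors $\lambda$ for which two different values give the same number $\lambda^\top G\lambda$ form a null subset of $\R^n$. We discard all $\omega=\nabla u_\lambda(x)$ with such a $\lambda$ and with $x\in L_{c_0}$. These form a null set, being a smooth image of a null subset of the $d$-dimensional manifold $L_{c_0}\times\R^n$.

Let $\omega\in\Omega$ be good and not discarded, and let $\omega'$ be as in the statement. Let $x$ and $x'$ be top points of $L_{c_0}$ for $\omega$ and $\omega'$, and write $\omega=\nabla u_\lambda(x)$ and $\omega'=\nabla u_{\lambda'}(x')$. The function $h_c(\omega)=\omega\cdot x_c(\omega)$ is smooth in $c$ near $c_0$, with gradient $\lambda$ at $c_0$. The same is then true of $h_c(\omega')$.

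Choose a smooth section $\zeta(c)\in L_c$ with $\zeta(c_0)=x'$. The function $\omega'\cdot\zeta(c)$ has gradient $\lambda'$ at $c_0$, and it touches $h_c(\omega')$ from below there. Hence $\lambda'=\lambda$, and
\[
 \lambda^\top G(x')\lambda=|\omega'|^2=|\omega|^2=\lambda^\top G(x)\lambda .
\]
Since $\omega$ was not discarded, $G(x')=G(x)$. By \eqref{eq:fine}, $x'\in D(x)$. Proposition~\ref{prop:center}(i) gives $\omega'=J_{x,x'}\omega\in D(\omega)$.
\end{proof}

\begin{proposition}
\label{prop:single}
There is a fine tube in which every fiber is a single regular class.
\end{proposition}

\begin{proof}
Fix a fine tube, $c_0$ and $\omega$ as in Lemma~\ref{lem:support}. Choose points $y_k$ with $y_k/k\to\omega$ such that each $x_k=F^{-1}(y_k)$ lies in some fine tube.

\emph{Step 1: the sets $N(y_k)/k$ eventually lie in every neighborhood of $D(\omega)$.}
Let $y_k'\in N(y_k)$, so that $U_c(y_k')=U_c(y_k)$ for all $c$. Since $L_{c_0}$ is compact, $\log U_{c_0}(y)=-|y|^2/2+O(1+|y|)$. Therefore $|y_k'|-|y_k|$ is bounded. So the sequence $y_k'/k$ is bounded, and each of its limit points $\omega'$ has $|\omega'|=|\omega|$. Applying \eqref{eq:laplace} to $\log(U_c/U_{c_0})$ gives
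\[
 h_c(\omega')-h_{c_0}(\omega')=h_c(\omega)-h_{c_0}(\omega)\qquad(c\in V).
\]
By Lemma~\ref{lem:support}, $\omega'\in D(\omega)$.

\emph{Step 2: for large $k$, the map $y\mapsto\pi(y/k)$ is injective on $N(y_k)$, where $\pi$ is the nearest-point projection onto $D(\omega)$.}
Otherwise, along a subsequence, there are $y_k'\ne y_k''$ in $N(y_k)$ with a common image $\omega_k\to\omega'\in D(\omega)$. The unit vectors $e_k$ along $y_k''-y_k'$ lie in $H_{\omega_k}$. We may assume that they converge to a unit vector $e\in H_{\omega'}$.

Let $c$ be near $c_0$, so that $\omega$ is good for $L_c$, and put $J=J_{\omega,\omega'}$. By Proposition~\ref{prop:center}(ii), the top points of $L_c$ for $\omega$ lie in $H_\omega$, and those for $\omega'$ lie in $H_{\omega'}$. By Proposition~\ref{prop:center}(i), $J$ is a bijection from $L_c\cap H_\omega$ to $L_c\cap H_{\omega'}$, and $Jz\cdot\omega'=z\cdot\omega$. Thus $Jx_c(\omega)$ is the unique top point of $L_c$ for $\omega'$.

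The function $\log(U_c/U_{c_0})$ takes equal values at $y_k'$ and $y_k''$. By Rolle's theorem, some point $\tilde y_k$ between them satisfies $(m_c(\tilde y_k)-m_{c_0}(\tilde y_k))\cdot e_k=0$. Step~1 gives $\tilde y_k/k\to\omega'$, so \eqref{eq:laplace} yields
\[
 J\big(x_c(\omega)-x_{c_0}(\omega)\big)\cdot e=0 .
\]
As $c$ varies, the differences $x_c(\omega)-x_{c_0}(\omega)$ span the $n$-dimensional space $H_\omega$, because $c\mapsto x_c(\omega)$ is an immersion. So $e\perp H_{\omega'}$, a contradiction.

\emph{Step 3: counting.}
For large $k$ we have continuous injections
\[
 C(x_k)\xrightarrow{\ F\ }N(y_k)\longrightarrow D(\omega)\longrightarrow D(x_k)\subseteq C(x_k),
\]
the last from Proposition~\ref{prop:center}(iii). By the same proposition, the composite maps the subset $D(x_k)$ onto $D(x_k)$. It is injective on $C(x_k)$, so $C(x_k)=D(x_k)$. All sheets of the fine tube through $x_k$ therefore have the same matrix $G^W$, and \eqref{eq:fine} completes the proof.
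\end{proof}

\subsection{Polynomial Invariants}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $T$ be the tube of Proposition~\ref{prop:single} and let $L$ be one of its fibers. Both $G$ and $|x|$ are constant on each fiber; write $r_L$ for the value of $|x|$ on $L$. For $t$ near $1$, the set $tL$ is also a fiber of $T$, by Proposition~\ref{prop:center}(i) applied with $t$ and with $1/t$. Lemma~\ref{lem:tube} for this fiber says that, whenever $y'\in N(y)$,
\[
 e^{-|y|^2/2}\int_Le^{t\,x\cdot y}\,d\mathrm{vol}(x)=e^{-|y'|^2/2}\int_Le^{t\,x\cdot y'}\,d\mathrm{vol}(x).
\]
Both sides are entire in $t$, so the identity holds for all $t$. At $t=0$ it gives $|y|=|y'|$. Its Taylor coefficients then show that the polynomials
\[
 p_{L,k}(y)=\int_L(x\cdot y)^k\,d\mathrm{vol}(x)
\]
are constant on every $N(y)$.

Let $\cP_k$ be the space of homogeneous polynomials of degree $k$ that are constant on every $N(y)$. Then $\cP=\bigoplus_k\cP_k$ is an algebra that contains $|y|^2$ and all $p_{L,k}$. Let $P(y)$ be the set of points that $\cP$ does not distinguish from $y$, so that $N(y)\subseteq P(y)$.

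\emph{The four partitions agree almost everywhere.}
Let $y'\in P(y)$. Then $|y'|=|y|$, and $\int_Le^{t\,x\cdot y}=\int_Le^{t\,x\cdot y'}$ for all $t$ and all fibers $L$. Letting $t\to\infty$ gives $h_c(y')=h_c(y)$ for all $c$. By Lemma~\ref{lem:support}, $P(y)\subseteq D(y)$ for almost every $y$. For almost every $x$, with $y=F(x)$, we therefore have
\[
 F(D(x))\subseteq F(C(x))=N(y)\subseteq P(y)\subseteq D(y),
\]
with $D(x)$ and $D(y)$ regular. By Proposition~\ref{prop:center}(iii), all these inclusions are equalities. Since $F$ and $F^{-1}$ preserve null sets,
\begin{equation}
\label{eq:four}
 C(x)=D(x)=N(x)=P(x)\qquad\text{for almost every }x .
\end{equation}

\emph{The algebra $\cP$ is Laplacian.}
On homogeneous polynomials of degree $k$, use the inner product $\langle p,q\rangle=p(\partial)q$. It satisfies $\langle p,p_{L,k}\rangle=k!\int_Lp$. Suppose that $p\in\cP_k$ is orthogonal to every $p_{L,k}$. By \eqref{eq:four}, $p$ is constant on the fiber through almost every point of $T$, and its integral over that fiber is zero. So $p=0$. Hence the $p_{L,k}$ span $\cP_k$. Finally,
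\[
 \Delta p_{L,k}=k(k-1)\,r_L^2\,p_{L,k-2}\in\cP\qquad(k\ge2).
\]
Let $\equiv$ be the Laplacian symmetry of $\cP$.

\emph{The partitions $C$, $N$ and $P$ agree everywhere.}
Let $w\in\cC$ and $p\in\cP$. By \eqref{eq:four}, each of $w$, $w\circ F^{-1}$ and $p\circ F^{-1}$ is constant on $P(y)$ for almost every $y$. By Lemma~\ref{lem:noise}(ii), all three are $\equiv$-invariant. The first gives $P(x)\subseteq C(x)$ for every $x$. The second gives $P(y)\subseteq N(y)$, so $P=N$. The third then gives $C(x)=F^{-1}(P(F(x)))\subseteq P(x)$. Thus $C=N=P$, which proves (i) and (iii).

For (ii), $K\varphi$ is $\equiv$-invariant by \eqref{eq:Ninv}, and Lemma~\ref{lem:noise}(iii) applies.
\end{proof}

\section{Classification of MDP Homomorphisms}
\label{sec:class}

\subsection{Every Homomorphism Is a Quotient by a Symmetry}

\begin{theorem}[Converse Noether Theorem]
\label{thm:noether}
Let $f$ be an exact abstraction of a regulator, for example the state map of an MDP homomorphism. There is a unique Laplacian symmetry $\equiv$, with polynomial map $\Phi$, for which there are Borel maps $\alpha,\beta$ with
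\[
 \Phi=\alpha\circ f\quad\text{everywhere},\qquad f=\beta\circ\Phi\quad\text{almost everywhere}.
\]
It has the following further properties.
\begin{enumerate}[(i),noitemsep]
\item Every continuous function that is constant on the fibers of $f$ is $\equiv$-invariant. If $f$ is a continuous map into a Polish space, its fibers are exactly the classes of $\equiv$.
\item $s\equiv t$ if and only if $F_0(s)\equiv F_0(t)$.
\item If $f(s)=f(t)$, then $b$ matches $a$ if and only if $R(s,a)=R(t,b)$ and $F(s,a)\equiv F(t,b)$. For a homomorphism, both equalities thus hold whenever $g_s(a)=g_t(b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale the state so that $\sigma=1$, and let $E$ be the relation $f(s)=f(t)$. If $s\mathrel{E}t$, then $R(s,\cdot)$ and $R(t,\cdot)$ have the same range, so $r(s)=r(t)$. The set in (A3) is therefore $E$-saturated. An action that matches $a_0(s)$ maximizes $R(t,\cdot)$, and by (A1) it is $a_0(t)$. Hence $f(F_0(s)+\xi)$ and $f(F_0(t)+\xi)$ have the same law. By (T2), every $E$-invariant Borel function is a Borel function of $f$. So Theorem~\ref{thm:rigid} applies to $F_0$ and $E$.

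Theorem~\ref{thm:rigid}(i) and (T2) give $\alpha$. Identifying the target of $f$ with a Borel subset of $[0,1]$, Theorem~\ref{thm:rigid}(ii) and (T2) give $\beta$. Theorem~\ref{thm:rigid}(iii) gives (ii). The first claim of (i) follows from Lemma~\ref{lem:noise}(ii). It implies uniqueness, since the polynomial map of either of two such symmetries is invariant under the other. Applying it to $s\mapsto\mathrm{dist}(f(s),z)$ gives the second claim.

For (iii), Gaussian laws ignore null sets. So two Gaussians have the same pushforward under $f$ if and only if they have the same pushforward under $\Phi$. Now use Lemma~\ref{lem:noise}(i).
\end{proof}

The theorem also applies to pixel observations. If observations are an injective Borel function of the state, then an exact encoder of observations, composed with the rendering map, is an exact abstraction. Its output therefore carries the same information as a list of polynomial invariants of the physical state.

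\subsection{The Minimal Image}

In this subsection, $\cA$ is a compact metric space and $F$ and $R$ are continuous. We call such a regulator \emph{continuous}.

\begin{definition}[Compatibility]
A Laplacian symmetry is \emph{compatible} with a regulator if the set
\[
 Z(s)=\big\{\big(R(s,a),\Phi(F(s,a))\big):a\in\cA\big\}
\]
depends only on the class of $s$.
\end{definition}

Compatibility is a property of the noise-free system and does not involve $\sigma$.

\begin{theorem}[Classification]
\label{thm:class}
A Laplacian symmetry arises from a homomorphism of a continuous regulator if and only if it is compatible. The same is true with exact abstractions in place of homomorphisms.
\end{theorem}

\begin{proof}
Suppose that $\equiv$ arises from an exact abstraction $f$. By Theorem~\ref{thm:noether}(iii), the compact set $Z(s)$ depends only on $f(s)$. For every $z$, the function $s\mapsto\mathrm{dist}(z,Z(s))$ is continuous, so it is $\equiv$-invariant by Theorem~\ref{thm:noether}(i). Hence $\equiv$ is compatible.

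Conversely, let $\equiv$ be compatible. Take $f=\Phi$ and $g_s(a)=(R(s,a),\Phi(F(s,a)))$, with abstract action set $Z(s)$ at $\Phi(s)$. Give the abstract action $(\varrho,\Phi(y))$ the reward $\varrho$, and let its transition law be the law of $\Phi(y+\sigma\xi)$. This is well defined by Lemma~\ref{lem:noise}(i), and $(f,g_s)$ is a homomorphism.
\end{proof}

\begin{theorem}[Minimal Image and Stable Recovery]
\label{thm:min}
A continuous regulator has a coarsest compatible symmetry $\equiv_*$, which is the same for all $\sigma>0$. Let $\Phi_*$ be its polynomial map and let $B\subseteq\R^d$ be a closed ball.
\begin{enumerate}[(i),noitemsep]
\item $\Phi_*$ is a function of every exact abstraction. Thus the semialgebraic set $\Phi_*(\R^d)$ is the state space of the minimal homomorphic image.
\item For every $\delta>0$ there is $\varepsilon>0$ such that, for every $\varepsilon$-abstraction $f$,
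\[
 s,t\in B,\quad f(s)=f(t)\quad\Longrightarrow\quad|\Phi_*(s)-\Phi_*(t)|\le\delta .
\]
\item Suppose that $r(s)-R(s,a)\ge c\,|F(s,a)-F_0(s)|^2$ for some $c>0$ and all $s,a$. Then the implication in (ii) holds for all $\varepsilon\le1$ with $\delta=A\varepsilon^\nu$, where $A,\nu>0$ do not depend on $f$ or $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a family of test functions in the style of \citet{dgjp04}, with a maximum over actions as in lax bisimulation \citep{taylor08}. Let $\cF$ be the smallest family that contains
\begin{equation}
\label{eq:tests}
 s\mapsto\max_{a\in\cA}\psi\big(R(s,a),\ \varphi_1(s),\dots,\varphi_k(s),\ K_\sigma\varphi_1(F(s,a)),\dots,K_\sigma\varphi_k(F(s,a))\big)
\end{equation}
whenever $k\ge0$, $\varphi_1,\dots,\varphi_k\in\cF$, and $\psi$ is bounded and Lipschitz. Its members are bounded and continuous. By the Lindel\"of property, countably many of them separate all pairs that $\cF$ separates. These form a continuous map $f_*:\R^d\to\R^{\mathbb N}$.

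The map $f_*$ is an exact abstraction. To see this, let $f_*(s)=f_*(t)$ and fix $a$. Take $\psi$ to be minus the truncated distance to the argument of \eqref{eq:tests} at $(s,a)$. This gives, for every finite list $\varphi_1,\dots,\varphi_k$, an action $b$ with $R(t,b)=R(s,a)$ and $K_\sigma\varphi_i(F(t,b))=K_\sigma\varphi_i(F(s,a))$ for all $i$. By compactness, one $b$ works for all of $\cF$. Since $\cF$ contains the bounded Lipschitz functions of finitely many coordinates of $f_*$, the two laws of $f_*$ agree. By Theorems~\ref{thm:noether} and~\ref{thm:class}, the fibers of $f_*$ are the classes of a compatible symmetry $\equiv_*$.

Next, each $\varphi\in\cF$ has a constant $A_\varphi$ such that, for every $\varepsilon$-abstraction $f$,
\begin{equation}
\label{eq:osc}
 f(s)=f(t)\quad\Longrightarrow\quad|\varphi(s)-\varphi(t)|\le A_\varphi\varepsilon .
\end{equation}
We argue by induction over \eqref{eq:tests}. Suppose that $\varphi$ satisfies \eqref{eq:osc}. Its supremum over the fibers of $f$ is a universally measurable function $\bar\varphi$ by (T2), and $|\varphi-\bar\varphi\circ f|\le A_\varphi\varepsilon$. For matching actions this gives
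\begin{equation}
\label{eq:match}
 |K_\sigma\varphi(F(s,a))-K_\sigma\varphi(F(t,b))|\le2(A_\varphi+\|\varphi\|_\infty)\,\varepsilon .
\end{equation}
The induction step follows because $\psi$ is Lipschitz.

With $\varepsilon=0$, \eqref{eq:osc} proves (i). By Theorem~\ref{thm:class}, $\equiv_*$ is then the coarsest compatible symmetry, so it does not depend on $\sigma$.

For (ii), the pairs in $B\times B$ with $|\Phi_*(s)-\Phi_*(t)|\ge\delta$ form a compact set. It is covered by finitely many open sets $\{|\varphi(s)-\varphi(t)|>\eta\}$ with $\varphi\in\cF$ and $\eta>0$. By \eqref{eq:osc}, for small $\varepsilon$ none of these contains a pair with $f(s)=f(t)$.

For (iii), let $f(s)=f(t)$ and let $b$ match $a_0(s)$. Then $R(t,b)\ge r(s)-\varepsilon\ge r(t)-2\varepsilon$, so $|F(t,b)-F_0(t)|\le\sqrt{2\varepsilon/c}$. Each $K_\sigma\varphi$ is Lipschitz. By \eqref{eq:match}, the analytic function $w_\varphi=(K_\sigma\varphi)\circ F_0$ therefore satisfies $|w_\varphi(s)-w_\varphi(t)|\le A'_\varphi\sqrt\varepsilon$.

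If all $w_\varphi$ agree at two points, then the images of these points under $F_0$ are $\equiv_*$-equivalent by Lemma~\ref{lem:noise}(i). By Theorem~\ref{thm:noether}(ii), so are the points themselves. By (T1), finitely many $w_\varphi$ suffice for this conclusion on $B\times B$. The \L ojasiewicz inequality then bounds $|\Phi_*(s)-\Phi_*(t)|^2$ by a constant times a positive power of the finite sum $\sum_\varphi|w_\varphi(s)-w_\varphi(t)|^2$.
\end{proof}

\subsection{A Local Obstruction to Dimension Reduction}

The classification turns the search for an abstraction into an algebraic question, and the reward near the goal can already settle it.

\begin{corollary}[Hessian Test]
\label{cor:hess}
In a regulator, suppose that $r$ is continuous, has a unique maximizer $s^*$, and is twice differentiable there. Let $\Pi_1,\dots,\Pi_m$ be the projections onto the eigenspaces of $Q=\nabla^2r(s^*)$. Then, for every homomorphism, $f(s)$ determines all the numbers $|\Pi_i(s-s^*)|$.

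In particular, if $Q$ has distinct eigenvalues, then $f$ is at most $2^d$-to-one, and so is $g_s$ whenever $F(s,\cdot)$ is injective.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:noether}(i), $r$ is $\equiv$-invariant, so $\{s^*\}$ is a class. The saturated open sets $\{|\Phi-\Phi(s^*)|<\eta\}$ shrink to $s^*$ as $\eta\to0$. Applying $K$ to their normalized indicators shows in the limit that $e^{-|s-s^*|^2/2}$ is invariant. The invariant polynomials therefore form a Laplacian algebra centered at $s^*$, which we take as the origin.

This algebra is graded, so $x\equiv x'$ implies $tx\equiv tx'$. Hence $x^\top Qx=\lim_{t\to0}2(r(tx)-r(0))/t^2$ is invariant. Since $\Gamma(x^\top Q^jx,x^\top Qx)=4x^\top Q^{j+1}x$, all the forms $x^\top Q^jx$ with $j\ge0$ are invariant. Their linear combinations include each $|\Pi_ix|^2$. With distinct eigenvalues, a class thus fixes the coordinates in an eigenbasis up to sign. The claim about $g_s$ follows from Theorem~\ref{thm:noether}(iii).
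\end{proof}

\section{Comparing Laplacian Symmetries and Group Symmetries}
\label{sec:groups}

Let $\equiv$ be a Laplacian symmetry centered at $0$, let $\cP$ be its algebra of invariant polynomials, and let $n$ be the generic rank of $\cP$. Thus $n$ is the dimension of the abstract state space. The following facts are known in geometry. Part (ii) goes back to \citet{gg85}, and we include a proof because our classes may be singular or disconnected.

\begin{proposition}
\label{prop:groups}
(i) If $n=d$, the classes are the orbits of a finite subgroup of $O(d)$.
(ii) If $n=d-1$, a circle subgroup of $SO(d)$ preserves every class, and the orbit of almost every point is a connected component of its class.
\end{proposition}

\begin{proof}
Part (i) is contained in Theorem~\ref{thm:mr}. For (ii), choose independent $u_1=|x|^2,u_2,\dots,u_n\in\cP$ and a sheet $W\cong V\times S^1$ of $u$. On $W$, let $v$ be a unit tangent field of the circles, $\kappa$ their curvature vector, and $\ell$ their length.

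Let $p\in\cP$. The function $\Delta p$ is constant on each circle. So is the trace of $\nabla^2p$ over the normal space, because
\[
 2\nabla^2p(\nabla u_i,\nabla u_j)=\Gamma(u_i,\Gamma(u_j,p))+\Gamma(u_j,\Gamma(u_i,p))-\Gamma(p,\Gamma(u_i,u_j))\in\cP .
\]
Their difference $\nabla^2p(v,v)=-\kappa\cdot\nabla p$ is thus constant on each circle. The flow of $\nabla p$ carries circles to circles, so the first variation of length gives $\nabla p\cdot\nabla\ell=-\ell\,\kappa\cdot\nabla p$.

Put $Y=\ell v$. On the pairs $(v,v)$, $(v,\nabla p)$ and $(\nabla p,\nabla p)$, the form $DY+DY^\top$ takes the values
\[
 2\,v\cdot\nabla\ell=0,\qquad \nabla p\cdot(\nabla\ell+\ell\kappa)=0,\qquad -Y\cdot\nabla\Gamma(p,p)=0 .
\]
So $Y$ is a Killing field on $W$. It is tangent to spheres about $0$, and hence $Y(x)=Xx$ for a skew-symmetric matrix $X$. The identities $e^Xx=x$ and $Xx\cdot\nabla p(x)=0$ hold on $W$ and therefore everywhere. The circle group $\{e^{tX}\}$ thus preserves every class. For almost every $x$, the class of $x$ is a closed $1$-manifold and $Xx\ne0$, so the orbit of $x$ is a component.
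\end{proof}

More generally, \citet{rad12} proved that every singular Riemannian foliation of a sphere with leaves of dimension at most three consists of group orbits. In higher dimensions, homomorphisms can remove dimensions that no group of isometries removes. Our example uses a Clifford foliation \citep{rad14}.

\begin{proposition}[An Octonionic Minimal Image]
\label{prop:oct}
There is a continuous regulator on $\R^{16}$, with linear dynamics for each action and a quadratic reward, whose minimal image has dimension $9$. The only isometries that preserve all classes of $\equiv_*$ are $\pm I$.
\end{proposition}

\begin{proof}
Let $M_0,\dots,M_8$ be symmetric $16\times16$ matrices with $M_iM_j+M_jM_i=2\delta_{ij}I$, and let $q_i(s)=s^\top M_is$. On the unit sphere, $(q_0,\dots,q_8)$ is the octonionic Hopf map $S^{15}\to S^8$. We have $\Delta q_i=0$ and $\Gamma(q_i,q_j)=4\delta_{ij}|s|^2$. So $|s|^2$ and the $q_i$ generate a Laplacian algebra of rank $9$. Set
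\[
 \cA=\{0,\dots,8\},\qquad F(s,i)=(I+\tfrac12M_i)s,\qquad R(s,i)=-|s|^2-i .
\]
Conditions (A1)--(A3) hold with $a_0=0$. The symmetry is compatible, because
\[
 |F(s,i)|^2=\tfrac54|s|^2+q_i(s),\quad q_i(F(s,i))=|s|^2+\tfrac54q_i(s),\quad q_j(F(s,i))=\tfrac34q_j(s)\ \ (j\ne i).
\]
Under any compatible symmetry, $r(s)=-|s|^2$ is invariant, so an action can only be matched with itself. Then $|F(s,i)|^2$ is invariant, and so is $q_i$. Our symmetry is therefore $\equiv_*$.

An isometry that preserves all classes fixes $0$ and commutes with every $M_i$. The matrices $M_0,\dots,M_7$ generate a Clifford algebra isomorphic to the full algebra of real $16\times16$ matrices. So the isometry is scalar.
\end{proof}

\section{Conclusion}

For regulators with Gaussian noise, the measurable definition of an MDP homomorphism admits only polynomial, equidistant quotients. These are the orbit maps of orthogonal groups and their geometric relatives. The minimal image of a continuous regulator can be read from the noise-free system, and every sufficiently accurate encoder approximately determines it. Within this class, the flexibility of a learned exact encoder serves to undo the rendering of the state and to locate a symmetry, since there is no other exact reduction to find.

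Three cases remain open: drifts that are smooth but not analytic, state spaces with angular coordinates, and abstractions with no bounded saturated set of positive volume. The last case includes translations and screw motions, so a classification there must go beyond polynomial maps. We also do not classify approximate homomorphisms at a fixed accuracy, or analyze the optimization of any training loss.

\appendix

\section{The Role of the Assumptions}
\label{app:assume}

Theorem~\ref{thm:noether} fails if any of the following four conditions is dropped. In the first three examples, $R(s,a)=-|s|^2$, and \emph{every} Borel map $f$ that determines $|s|$ is an exact abstraction.

\paragraph{Noise.} Take $\sigma=0$, a single action, and $F(s)=s$.

\paragraph{Invertibility of the drift.} Take a single action and $F(s)=0$.

\paragraph{A preferred action.} Take $\cA=\R^d$ and $F(s,a)=s+a$. The action $b=s+a-t$ at $t$ matches the action $a$ at $s$.

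\paragraph{A bounded superlevel set.} Take a single action, $F(s)=s$ and $R(s)=\cos s_1$. The map $f(s)=s_1\bmod2\pi$ is exact and determines no function $|s-o|^2$. It is still a quotient by a group of isometries.

\section{Standard Facts}
\label{app:tools}

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Analytic functions.} A nonzero analytic function on a connected open set has a null zero set. The Gaussian convolution of a bounded function or of a finite measure is analytic. Any family of analytic functions on $\R^m$ has a finite subfamily with the same common zeros in a given compact set \citep{frisch67}. If $v,w$ are analytic and every zero of $w$ in a compact semialgebraic set is a zero of $v$, then $|v|\le A|w|^\nu$ on that set for some $A,\nu>0$ \citep[the \L ojasiewicz inequality; see][]{bm88}.

\item \emph{Borel factorization.} Let $f$ be a Borel map between standard Borel spaces. By Lusin's separation theorem, every real Borel function that is constant on the fibers of $f$ is a Borel function of $f$. The supremum of a bounded Borel function over the fibers of $f$ is universally measurable, since its strict superlevel sets are images of Borel sets under $f$ \citep{kechris95}.

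\item \emph{Sard and Ehresmann.} The critical values of a smooth proper map $\R^d\to\R^n$ form a closed null set. Over a small ball of regular values, the map is a trivial bundle whose fiber is a closed manifold, meaning compact and without boundary.

\item \emph{Height functions.} Let $L\subseteq\R^d$ be a closed manifold. For almost every $\omega$, the function $x\mapsto x\cdot\omega$ has a unique maximum on $L$, because the support function of $L$ is convex and hence differentiable almost everywhere. For almost every $\omega$ the maximum is nondegenerate, by Sard's theorem for the map $(x,\omega)\mapsto\omega$ on the normal bundle. By compactness and the implicit function theorem, a unique nondegenerate maximum persists and moves smoothly under smooth perturbations of $L$ and $\omega$. For finite $L$, nondegeneracy is vacuous.

\item \emph{Laplace's principle.} Let $\mu$ be a finite measure with compact support $L$, and let $y_k/k\to\omega$. Then $k^{-1}\log\int e^{x\cdot y_k}\,d\mu\to\max_{x\in L}x\cdot\omega$. The probability measures proportional to $e^{x\cdot y_k}\mu$ give mass tending to one to every neighborhood of the set of maximizers.

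\item \emph{Invariance of domain.} A continuous injection of a closed manifold into itself is onto. Indeed, it maps each of the finitely many components onto a component, and distinct components have distinct images.
\end{enumerate}

\end{document}
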